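\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Exact Compression Threshold of Decentralized ADMM\\ with Event-Triggered Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies CC-DQM, the decentralized second-order ADMM with compressed and event-triggered messages of Zhang, Yang and Xu. Its known linear convergence guarantee excludes bipartite graphs, and on an odd cycle of $n$ agents it requires a compression parameter $\delta=O(n^{-6})$. We determine the exact threshold $\delta^*$ on every connected graph. It is an explicit function of the largest normalized Laplacian eigenvalue and always lies in $[1/49,1/7)$. Below $\delta^*$, the unmodified algorithm converges linearly for all large penalties, even if only the sum of the objectives is strongly convex. Above $\delta^*$, a single strongly convex problem and a single deterministic compressor defeat every penalty. We also find the exact threshold for unbiased compressors, and the exact threshold of a damped iteration that can be tuned to any $\delta<1$.
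\end{abstract}

\section{Introduction}
In decentralized optimization, the agents of a network minimize a sum of private objectives by exchanging messages with their neighbors. The alternating direction method of multipliers (ADMM) solves smooth strongly convex problems of this kind at a linear rate \cite{shi}. So does DQM \cite{dqm}, which replaces each local subproblem by one Newton step. Both send an exact vector over every link at every iteration.

Compression shortens these messages. Compressing the difference between an iterate and a shared estimate, as in \cite{choco}, gives exact linear convergence with unbiased compressors \cite{lead,lessbit}. COLD \cite{cold} also admits biased compressors with a small error parameter. Arbitrary contractive compressors are handled by gradient tracking \cite{cgt,motef}, by primal-dual methods \cite{yi}, and recently by exact diffusion with error feedback \cite{ced}. Among ADMM variants, \cite{ren} treats unbiased compressors, and \cite{han} proves convergence to a neighborhood under quantization. All these conditions are sufficient ones. Tight analyses exist for error feedback with a central server \cite{tight}.

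Event triggering makes messages less frequent \cite{coca}, and it can be combined with quantization \cite{cq}. The work closest to ours is that of Zhang, Yang and Xu \cite{zyx}, who introduced CC-DQM by adding triggering and a general $\delta$-contractive compressor to DQM. Their main theorem gives linear convergence if every local objective is strongly convex, the graph is not bipartite, and $\delta$ is below a graph-dependent bound. That bound is at most $1/128$, and it tends to zero when the graph becomes poorly connected or nearly bipartite.

In this paper we determine how much compression CC-DQM tolerates. To our knowledge, no matching necessary and sufficient conditions have been published for it or for the decentralized methods above. The contributions are the following.
\begin{itemize}
\item We give a closed-form threshold $\delta^*\ge1/49$ for every connected graph. We prove linear convergence below it, without convexity of the individual objectives (Theorem~\ref{thm:main}), and failure for every penalty above it (Theorem~\ref{thm:lower}). For strongly convex local objectives and any admissible penalty, our rate has the same order as the worst-case rate without compression.
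\item For unbiased compressors we obtain a second exact threshold, which is at least $1/19$ (Theorem~\ref{thm:unbiased}).
\item Theorems~\ref{thm:main} and~\ref{thm:lower} hold for a damped family containing CC-DQM, whose threshold tends to one. This covers every contractive compressor, with an iteration count that grows as the square root of the inverse spectral gap (Corollary~\ref{cor:all}).
\end{itemize}

\section{Problem Setup}
A group of $n\ge2$ agents on an undirected connected graph solves
\begin{equation}
\min_{\vx\in\RR^d}\ \sum_{i=1}^n f_i(\vx),
\end{equation}
where only agent $i$ knows $f_i$. The minimizer is $\vx^*$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$, and $\vol=\sum_i d_i$. Let $D$ be the degree matrix and $L$ the Laplacian. Our results depend on the spectrum of
\[
M=\tfrac12D^{-1/2}LD^{-1/2}.
\]
We write $m$ for its largest eigenvalue and $1/\chi$ for its smallest positive eigenvalue. Since $0\preceq M\preceq I$ is singular and has trace $n/2$, we have $1/2<m\le1$ and $\chi\ge1$. The graph is bipartite exactly when $m=1$. Graph matrices act blockwise on stacked vectors, $M^\dagger$ is the pseudoinverse, and $\|x\|_A^2=\ip{x}{Ax}$.

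\section{Algorithm Development}
We recall the two communication mechanisms of \cite{zyx} and then state the iteration with an extra damping parameter.

\textbf{Communication compression.} We use the standard class of contractive compressors.
\begin{definition}\label{def:c}
Let $0\le\delta<1$. A possibly random map $\cC:\RR^d\to\RR^d$ is $\delta$-contractive if $\EE\|\cC(\vx)-\vx\|^2\le\delta\|\vx\|^2$ for all $\vx$. It is unbiased if $\EE\,\cC(\vx)=\vx$ for all $\vx$.
\end{definition}
These properties are required conditionally on the previous iterations. The compressors of different agents need not be independent.

\textbf{Event-triggered communication.} Agent $i$ and its neighbors share an estimate $\vy_{i,k}$ of its iterate $\vx_{i,k}$. The agent broadcasts a compressed correction only when the estimate is off by at least a threshold $\mu_k\ge0$.

\textbf{The iteration.} Fix a penalty $c>0$ and a damping parameter $\theta\in(0,1]$. Start from any $\vx_{i,0}$ and from $\vy_{i,0}=\vphi_{i,0}=0$, and repeat
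\begin{subequations}\label{eq:alg}
\begin{align}
\vx_{i,k+1}&=\vx_{i,k}-\theta(2cd_iI+H_{i,k})^{-1}\Big(\nabla f_i(\vx_{i,k})+(2-\theta)c\sum_{j\in\mathcal N_i}(\vy_{i,k}-\vy_{j,k})+\vphi_{i,k}\Big),\\
\vy_{i,k+1}&=\begin{cases}\vy_{i,k}+\cC(\vx_{i,k+1}-\vy_{i,k})&\text{if }\|\vx_{i,k+1}-\vy_{i,k}\|\ge\mu_k,\\ \vy_{i,k}&\text{otherwise,}\end{cases}\\
\vphi_{i,k+1}&=\vphi_{i,k}+\theta c\sum_{j\in\mathcal N_i}(\vy_{i,k+1}-\vy_{j,k+1}).
\end{align}
\end{subequations}
\emph{For $\theta=1$ and $H_{i,k}=\nabla^2f_i(\vy_{i,k})$, this is exactly CC-DQM.} The choice $H_{i,k}=0$ gives a first-order variant. Slowing an iteration down to accommodate coarse compression is a known device \cite{choco,ticopd}. The coupling of the three coefficients in \eqref{eq:alg} is chosen so that the threshold has a closed form.

\section{Convergence Results}
We measure curvature per unit of degree, as the matrix $2cd_iI+H_{i,k}$ suggests.

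\begin{assumption}\label{as:f}
Each $\nabla f_i$ is $\ell d_i$-Lipschitz, and for some $v>0$ one of the following holds.
\begin{itemize}
\item[(a)] Each $f_i$ is $vd_i$-strongly convex. In this case put $\ell_1=\ell$.
\item[(b)] The sum $\sum_if_i$ is $(v\,\vol)$-strongly convex. In this case put $\ell_1=\chi\ell^2/v$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:H}
The matrices $H_{i,k}$ are symmetric, determined by the previous iterations, and of norm at most $\ell d_i$. There are fixed symmetric matrices $\bar H_i$ with $\|\bar H_i\|\le\ell d_i$ and $\|H_{i,k}-\bar H_i\|\le\zeta d_i$ for all $k$.
\end{assumption}

For CC-DQM, Assumption~\ref{as:H} follows from Assumption~\ref{as:f} with $\bar H_i=0$ and $\zeta=\ell$. One can take $\zeta=0$ for quadratic objectives and for the first-order variant.

Define
\begin{equation}\label{eq:const}
a=\frac1m-1,\quad b=1-\frac\theta2,\quad t=\max\{b^2-a,0\},\quad
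\Lambda=\frac{4-\theta}{m(4ab^2+t^2)},\quad \delta^*_\theta=\frac1{1+\theta\Lambda}.
\end{equation}
For CC-DQM this becomes
\begin{equation}\label{eq:threshold}
\delta^*=\delta_1^*=\begin{cases}\dfrac{1-m}{4-m}&\text{if }m\le\frac45,\\[3mm]
\Big(\dfrac{4-3m}{4+3m}\Big)^2&\text{if }m\ge\frac45,\end{cases}
\qquad\text{so that}\quad \frac1{49}\le\delta^*<\frac17.
\end{equation}
The error and the size of the initial data are
\[
\mathrm{err}_k=\sum_id_i\|\vx_{i,k}-\vx^*\|^2,\qquad
R_0=\mathrm{err}_0+\sum_i\Big(d_i\|\vx_{i,0}\|^2+\frac{\chi\|\nabla f_i(\vx^*)\|^2}{4c^2d_i}\Big).
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let Assumptions~\ref{as:f} and~\ref{as:H} hold, and let $\cC$ be $\delta$-contractive with $\delta<\delta_\theta^*$. Put $\varepsilon=\min\{1,(1/\delta-1/\delta^*_\theta)/\theta\}$, with $\varepsilon=1$ if $\delta=0$. If
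\begin{equation}\label{eq:c}
c\ge\frac{C_0}{\varepsilon}\Big(\ell_1+\frac{\zeta^2}{v}\Big)
\end{equation}
and $\mu_k\le\mu\rho^k$ for some $\mu\ge0$ and $0<\rho<1$, then for all $k$
\begin{equation}\label{eq:rate}
\EE\,\mathrm{err}_k\le C_0\Big(R_0+\frac{\vol\,\mu^2}{\sigma}\Big)\max\{1-\sigma,\rho^2\}^k,
\qquad \sigma=\frac{\theta}{C_0}\min\Big\{\frac vc,\frac{c}{\chi\ell_1}\Big\}.
\end{equation}
\end{theorem}

To compare with \cite[Theorems 1 and 2]{zyx}, let $\lambda_i$ and $\hat\lambda_i$ be the eigenvalues of $L$ and $2D-L$ in increasing order. The hypothesis of those theorems implies, for some $\beta>0$, that $\delta<(\hat\lambda_1/2-\hat\lambda_n^2/(\beta\lambda_2))/(2\beta\lambda_n)$. Maximizing over $\beta$ gives
\begin{equation}\label{eq:old}
\delta<\frac{\hat\lambda_1^2\lambda_2}{32\hat\lambda_n^2\lambda_n}\le\frac1{128},
\end{equation}
where we used $\hat\lambda_1\le\vol/n\le\hat\lambda_n/2$. Theorem~\ref{thm:main} therefore enlarges the range of $\delta$ on every graph, by a factor that is unbounded over graphs.

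The compressor enters Theorem~\ref{thm:main} only through \eqref{eq:c}. Under Assumption~\ref{as:f}(a), the order of $\sigma$ cannot be improved even with exact communication (Appendix~\ref{app:lower}). We have not tried to make $C_0$ small. The next result shows that the threshold cannot be raised.

\begin{theorem}\label{thm:lower}
Fix any connected graph, $\theta\in(0,1]$ and $\delta\in(\delta^*_\theta,1)$, and let $H_{i,k}=\nabla^2f_i(\vy_{i,k})$. There are $C^\infty$ functions on $\RR^3$ satisfying Assumption~\ref{as:f}(a) and a deterministic $\delta$-contractive compressor with the following property. For every $c>0$ and every bounded sequence $(\mu_k)$, there is an initial point from which the iterates $(\vx_{i,k})_i$ do not converge.
\end{theorem}

Theorem~\ref{thm:lower} concerns the whole class of Definition~\ref{def:c}, and a particular compressor may tolerate a larger $\delta$. We make no claim at the single value $\delta=\delta^*_\theta$. Unbiasedness raises the threshold of CC-DQM to
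\[
\delta_{\mathrm u}^*=\frac{4-3m}{4+15m}\ge\frac1{19}.
\]

\begin{theorem}\label{thm:unbiased}
Consider CC-DQM with unbiased $\delta$-contractive compressors.
\begin{itemize}
\item[(i)] Let $\delta<\delta^*_{\mathrm u}$ and $\varepsilon=\min\{1,1/\delta-1/\delta^*_{\mathrm u}\}$. Under Assumptions~\ref{as:f} and~\ref{as:H}, condition \eqref{eq:c} and $\mu_k\le\mu\rho^k$ with $0<\rho<1$, we have $\EE\,\mathrm{err}_k=O(\max\{1-\sigma,\rho^2\}^k)$.
\item[(ii)] Let $\delta^*_{\mathrm u}<\delta<1$ and $\mu_k=0$. There are functions satisfying Assumption~\ref{as:f}(a) and an unbiased $\delta$-contractive compressor, with randomness shared by the agents, such that for every $c>0$ some initial point gives $\EE\,\mathrm{err}_k\not\to0$.
\end{itemize}
\end{theorem}

The corresponding condition in \cite[Corollary 1]{zyx} is $\delta/(1-\sqrt\delta)^2<\hat\lambda_1/(3\lambda_n)$. It is stated without triggering and is empty on bipartite graphs. Part (i) includes independent compressors, but we do not claim sharpness within that subclass. Finally, damping removes the restriction on $\delta$.

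\begin{corollary}\label{cor:all}
Let Assumptions~\ref{as:f}(a) and~\ref{as:H} hold, let $\delta\in[0,1)$ be arbitrary, and put $\kappa=\ell/v$. Choose $\theta=(1-\delta)/49$ and $c=\max\{C_0(\ell+\zeta^2/v),\sqrt{\chi\ell v}\}$. Let $\mu_k\le\mu\rho^k$ with $\rho^2\le1-\sigma$ and $\vol\,\mu^2\le\sigma R_0$. Then for $\eta\in(0,1/2)$ we have $\EE\,\mathrm{err}_k\le\eta R_0$ after
\[
O\Big(\frac{\kappa+\zeta^2/v^2+\sqrt{\kappa\chi}}{1-\delta}\,\log\frac1\eta\Big)
\]
iterations, each with at most one compressed broadcast per agent.
\end{corollary}

For comparison, on regular graphs COLD has the factor $\kappa+\chi/(1-\delta)^2$, and that bound requires unbiasedness \cite[Theorem 2]{cold}. When $\zeta=0$ and $\kappa\le\chi$, our factor is $\sqrt{\kappa\chi}/(1-\delta)$, whose numerator has the order of the lower bound of \cite{scaman} for exact communication. We do not claim optimality when $\kappa\gg\chi$.

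The proofs follow the dissipativity approach to algorithm analysis \cite{hu}. The main step is an explicit storage function that gives the exact gain from the compression error to the compressor input (Lemma~\ref{lem:storage}). Relating such a gain to a stability threshold is classical in quantized control \cite{fu} and in control over fading channels \cite{elia}. The primal-dual cross term in Lemma~\ref{lem:step} is also a known device; see \cite{qu}.

\section{Numerical Examples}
The table evaluates the formulas above on four networks. It involves no simulation.
\begin{center}
\begin{tabular}{lcccc}
\hline
Graph & $m$ & Bound \eqref{eq:old} on the range of \cite{zyx} & $\delta^*$ & $\delta^*_{\mathrm u}$\\ \hline
Complete, $n=100$ & $50/99$ & $7.7\times10^{-3}$ & $0.142$ & $0.215$\\
Petersen & $5/6$ & $3.5\times10^{-4}$ & $0.053$ & $0.091$\\
Cycle, $n=101$ & $0.9998$ & $1.8\times10^{-12}$ & $0.020$ & $0.053$\\
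Any bipartite graph & $1$ & not covered & $1/49$ & $1/19$\\ \hline
\end{tabular}
\end{center}
Rounding each coordinate to the nearest of $N$ equally spaced levels in $[-\|\vx\|_\infty,\|\vx\|_\infty]$ gives $\delta\le d/(N-1)^2$. Hence $N>1+7\sqrt d$ suffices for CC-DQM on every connected network. In the dimension $d=24$ used in \cite{zyx}, this is six bits per coordinate, plus the scale.

{\small
\begin{thebibliography}{99}
\bibitem{shi} W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, ``On the linear convergence of the ADMM in decentralized consensus optimization,'' \emph{IEEE Trans. Signal Process.}, 2014.
\bibitem{dqm} A. Mokhtari, W. Shi, Q. Ling, and A. Ribeiro, ``DQM: Decentralized quadratically approximated alternating direction method of multipliers,'' \emph{IEEE Trans. Signal Process.}, 2016.
\bibitem{choco} A. Koloskova, S. U. Stich, and M. Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' \emph{ICML}, 2019.
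\bibitem{lead} X. Liu, Y. Li, R. Wang, J. Tang, and M. Yan, ``Linear convergent decentralized optimization with compression,'' arXiv:2007.00232.
\bibitem{lessbit} D. Kovalev, A. Koloskova, M. Jaggi, P. Richt\'arik, and S. U. Stich, ``A linearly convergent algorithm for decentralized optimization: Sending less bits for free!,'' \emph{AISTATS}, 2021.
\bibitem{cold} J. Zhang, K. You, and L. Xie, ``Innovation compression for communication-efficient distributed optimization with linear convergence,'' arXiv:2105.06697.
\bibitem{cgt} Y. Liao, Z. Li, K. Huang, and S. Pu, ``Compressed gradient tracking methods for decentralized optimization with linear convergence,'' arXiv:2103.13748.
\bibitem{motef} R. Islamov, Y. Gao, and S. U. Stich, ``Towards faster decentralized stochastic optimization with communication compression,'' arXiv:2405.20114.
\bibitem{yi} X. Yi, S. Zhang, T. Yang, T. Chai, and K. H. Johansson, ``Communication compression for distributed nonconvex optimization,'' \emph{IEEE Trans. Autom. Control}, 2023.
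\bibitem{ced} S. A. Alghunaim and K. Yuan, ``CED-EF: Compressed exact diffusion with error feedback for multi-agent learning,'' arXiv:2608.23013.
\bibitem{ren} X. Ren, N. Bastianello, K. H. Johansson, and T. Parisini, ``Jointly computation- and communication-efficient distributed learning,'' arXiv:2508.15509.
\bibitem{han} B. Han, X. Du, K. H. Johansson, and A. I. Rikos, ``Decentralized linearized consensus ADMM with efficient quantized communication,'' arXiv:2607.19074.
\bibitem{tight} D. Berg Thomsen, A. Taylor, and A. Dieuleveut, ``A tight theory of error feedback algorithms in distributed optimization,'' arXiv:2605.31594.
\bibitem{coca} Y. Liu, W. Xu, G. Wu, Z. Tian, and Q. Ling, ``Communication-censored ADMM for decentralized consensus optimization,'' \emph{IEEE Trans. Signal Process.}, 2019.
\bibitem{cq} C. Ben Issaid, A. Elgabli, J. Park, M. Bennis, and M. Debbah, ``Communication efficient distributed learning with censored, quantized, and generalized group ADMM,'' arXiv:2009.06459.
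\bibitem{zyx} Z. Zhang, S. Yang, and W. Xu, ``Decentralized ADMM with compressed and event-triggered communication,'' arXiv:2301.09981.
\bibitem{ticopd} H. Liu, C.-Y. Yau, and H.-T. Wai, ``A two-timescale primal-dual algorithm for decentralized optimization with compression,'' arXiv:2501.05701.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' \emph{ICML}, 2017.
\bibitem{hu} B. Hu and L. Lessard, ``Dissipativity theory for Nesterov's accelerated method,'' \emph{ICML}, 2017.
\bibitem{fu} M. Fu and L. Xie, ``The sector bound approach to quantized feedback control,'' \emph{IEEE Trans. Autom. Control}, 2005.
\bibitem{elia} N. Elia, ``Remote stabilization over fading channels,'' \emph{Systems Control Lett.}, 2005.
\bibitem{qu} G. Qu and N. Li, ``On the exponential stability of primal-dual gradient dynamics,'' \emph{IEEE Control Syst. Lett.}, 2019.
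\end{thebibliography}}

\newpage
\appendix
\centerline{\bf\Large Supplementary Material}

\section{Preparation for the Proofs}
Stack the local variables into $\tilde\vx_k,\tilde\vy_k,\vphi_k$. Let $\tilde\vx^*=\mathbf 1\otimes\vx^*$, and let $\nabla f$ stack the local gradients. We work with the normalized variables
\begin{gather*}
x_k=D^{1/2}(\tilde\vx_k-\tilde\vx^*),\qquad y_k=D^{1/2}(\tilde\vy_k-\tilde\vx^*),\qquad e_k=y_k-x_k,\qquad u_{k+1}=x_{k+1}-y_k,\\
r_k=\tfrac1{2c}D^{-1/2}\big(\vphi_k+\nabla f(\tilde\vx^*)\big)-\theta My_k,\qquad
G(x)=\tfrac1{2c}D^{-1/2}\big(\nabla f(\tilde\vx^*+D^{-1/2}x)-\nabla f(\tilde\vx^*)\big).
\end{gather*}
The blocks of $\vphi_k$ and of $\nabla f(\tilde\vx^*)$ sum to zero, so $r_k$ lies in the range of $M$. Every vector named $r$ below lies in that range. Let $B_k$ and $\bar B$ be block diagonal with blocks $H_{i,k}/(2cd_i)$ and $\bar H_i/(2cd_i)$. Then \eqref{eq:alg} gives
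\begin{equation}\label{eq:norm}
(I+B_k)(x_{k+1}-x_k)=-\theta\big(G(x_k)+r_k+2My_k\big),\qquad r_{k+1}=r_k+\theta My_k.
\end{equation}
If agent $i$ transmits, block $i$ of $e_{k+1}$ is its compression error times $\sqrt{d_i}$. Otherwise that block has norm at most $\sqrt{d_i}\mu_k$. Therefore
\begin{equation}\label{eq:comp}
\EE\|e_{k+1}\|^2\le\delta\,\EE\|u_{k+1}\|^2+\vol\,\mu_k^2.
\end{equation}

We first study one step of \eqref{eq:norm} with $G$ and $B_k$ removed. Given $(x,r,y)$, put
\begin{gather*}
e=y-x,\qquad p=My,\qquad\omega=r+p,\qquad S=\|\omega\|^2+\|y\|_M^2+\|e\|^2,\\
x^\circ=x-\theta(\omega+p),\qquad r^+=r+\theta p,\qquad u^\circ=x^\circ-y=-e-\theta(\omega+p).
\end{gather*}
Note that $\|p\|^2\le m\|y\|_M^2$. For a function $F(x,r)$ write $\cD F=(F(x^\circ,r^+)-F(x,r))/\theta$. Define
\[
E=\|x\|^2+\|r\|_{M^\dagger}^2,\qquad U=E+2\ip xr,\qquad U_t=U+t\|r\|^2.
\]

\begin{lemma}\label{lem:id}
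The following identities hold:
\begin{align}
\cD E&=(\|u^\circ\|^2-\|e\|^2)/\theta-(4-\theta)\|y\|_M^2,\label{eq:dE}\\
\cD U&=2\ip e\omega-2b\|\omega\|^2-2b(\|y\|_M^2-\|p\|^2),\label{eq:dU}\\
\cD\|r\|^2&=2\ip\omega p-2b\|p\|^2.\label{eq:dr}
\end{align}
\end{lemma}
\begin{proof}
Expand the squares using $r=\omega-p$, $x=y-e$ and $2b=2-\theta$. This gives \eqref{eq:dr} and
\begin{align*}
\cD\|r\|_{M^\dagger}^2&=2\ip ry+\theta\|y\|_M^2=2\ip\omega y-2b\|y\|_M^2,\\
\cD\|x\|^2&=2\ip{e-y}{\omega+p}+\theta\|\omega+p\|^2=(\|u^\circ\|^2-\|e\|^2)/\theta-2\ip\omega y-2\|y\|_M^2,\\
\cD\|x+r\|^2&=-2\ip{x+r}\omega+\theta\|\omega\|^2=2\ip{e-y+p}\omega-2b\|\omega\|^2.
\end{align*}
The first two lines add up to \eqref{eq:dE}. Since $U=\|x+r\|^2+\|r\|^2_{M^\dagger}-\|r\|^2$, we also obtain \eqref{eq:dU}.
\end{proof}

The next lemma produces the constant $\delta^*_\theta$.

\begin{lemma}\label{lem:storage}
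We have $\Lambda\le48$, $U_t\ge0$ and $\cD U_t\le5\|e\|^2-S/8$. Moreover, there is $\alpha\in[4,24]$ such that $W_0=\alpha U_t-E$ satisfies $W_0\ge E/20$ and
\begin{equation}\label{eq:gain}
W_0(x^\circ,r^+)+\|u^\circ\|^2\le W_0(x,r)+\|e\|^2/\delta^*_\theta.
\end{equation}
\end{lemma}
\begin{proof}
Combine \eqref{eq:dU} and \eqref{eq:dr} with $2\ip\omega p\le\|\omega\|^2/b+b\|p\|^2$ and $\|p\|^2\le m\|y\|_M^2$. The result is
\begin{equation}\label{eq:dUt}
\cD U_t\le2\ip e\omega-P\|\omega\|^2-Q\|y\|_M^2,\qquad P=2b-\frac tb,\quad Q=b\big(2-(2-t)m\big)=bm(2a+t).
\end{equation}
Since $t(b^2-a)=t^2$, we have $PQ=m(4ab^2+t^2)$. Put $\alpha=(4-\theta)/Q$, so that $\Lambda=\alpha/P$.

We now bound these constants. Let $\bar a=a+t=\max\{a,b^2\}\in[1/4,1)$. Then $Q=b(a+\bar a)/(1+a)$, and $0\le a\le\bar a$ gives $b\bar a\le Q\le2b\bar a/(1+\bar a)$. In particular $Q\ge b^3\ge1/8$. Also $P\ge b\ge1/2$ because $t\le b^2$. As $4-\theta=2(1+b)$,
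\[
4\le\frac{2(1+\bar a)}{\bar a}\le\alpha\le\frac{2(1+b)}{b^3}\le24,\qquad\Lambda\le48.
\]
Inserting $2\ip e\omega\le4\|e\|^2+\|\omega\|^2/4$ in \eqref{eq:dUt} gives $\cD U_t\le5\|e\|^2-S/8$. By \eqref{eq:dE} and \eqref{eq:dUt},
\[
\cD W_0+\frac{\|u^\circ\|^2-\|e\|^2}\theta=\alpha\,\cD U_t+(4-\theta)\|y\|_M^2\le\alpha\big(2\ip e\omega-P\|\omega\|^2\big)\le\Lambda\|e\|^2,
\]
which is \eqref{eq:gain}.

Finally, $\|r\|_{M^\dagger}^2+t\|r\|^2\ge(1+\bar a)\|r\|^2$, so $2|\ip xr|\le(E+t\|r\|^2)/\sqrt{1+\bar a}$. Hence
\[
\alpha U_t\ge\frac{2(1+\bar a)}{\bar a}\Big(1-\frac1{\sqrt{1+\bar a}}\Big)E=\frac{2\sqrt{1+\bar a}}{1+\sqrt{1+\bar a}}E\ge\frac{2\sqrt5}{2+\sqrt5}E\ge\frac{21}{20}E.\qedhere
\]
\end{proof}

We now restore the objectives. Put
\[
h_0=\frac v{2c},\qquad h=\frac\ell{2c},\qquad h_1=\frac{\ell_1}{2c},\qquad h_2=\frac\zeta{2c}.
\]
Then $h_0\le h\le h_1$, the map $G$ is $h$-Lipschitz with $G(0)=0$, $\|B_k\|,\|\bar B\|\le h$, and $\|B_k-\bar B\|\le h_2$.

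\begin{lemma}\label{lem:G}
Under Assumption~\ref{as:f}, $\ \ip{G(x)}x\ge\frac{h_0}4\|x\|^2+\frac1{4h_1}\|G(x)\|^2-8h_1S$.
\end{lemma}
\begin{proof}
In case (a), average strong monotonicity, $\ip{G(x)}x\ge h_0\|x\|^2$, and cocoercivity, $\ip{G(x)}x\ge\|G(x)\|^2/h$.

In case (b), write $x=x'+x''$ with $x'\in\ker M$ and $x''\perp\ker M$. Strong convexity of the sum gives $\ip{G(x')}{x'}\ge h_0\|x'\|^2$. By the Lipschitz bound and Young's inequality,
\[
\ip{G(x)}x\ge h_0\|x'\|^2-2h\|x'\|\|x''\|-h\|x''\|^2\ge\frac{h_0}2\|x\|^2-\frac{4h^2}{h_0}\|x''\|^2.
\]
Here $\|x''\|^2\le\chi\|x\|_M^2\le2\chi S$ and $h_1=\chi h^2/h_0$. It remains to use $\|G(x)\|^2/h_1\le h_0\|x\|^2$.
\end{proof}

The last lemma turns a storage function for the simplified step into a Lyapunov function for the algorithm. The term $J$ is needed only for unbiased compressors.

\begin{lemma}\label{lem:step}
Let $W=A_1E+2A_2\ip xr+A_3\|r\|^2$ satisfy $1\le A_1\le25$, $|A_2|,|A_3|\le25$ and $W\ge E/20$. Suppose that for some $\varepsilon\in(0,1]$, some $\Gamma\in[1,50]$ and some function $J(x,r,y)$,
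\begin{equation}\label{eq:hyp}
W(x^\circ,r^+)+\|u^\circ\|^2\le W(x,r)+\Gamma\|e\|^2-\theta\varepsilon S/40+J.
\end{equation}
Let Assumptions~\ref{as:f} and~\ref{as:H} and condition \eqref{eq:c} hold, with $C_0$ a sufficiently large absolute constant. Then there is a quadratic form $V(x,r,e)$, bounded above and below by absolute positive multiples of $E+\|e\|^2$, such that on every sample path
\begin{equation}\label{eq:step}
V_{k+1}\le(1-2\sigma)V_k+\Gamma\|e_{k+1}\|^2-\|u_{k+1}\|^2-\theta\varepsilon S_k/160+J_k.
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $k$, mark the index $k+1$ by $+$, and write $G=G(x)$. The letter $C$ denotes absolute constants that do not depend on $C_0$. Condition \eqref{eq:c} says that
\begin{equation}\label{eq:small}
h_1+h_2^2/h_0\le\varepsilon/(2C_0).
\end{equation}
Put $w=(I+B)^{-1}(G+\omega+p)$ and $g=G-Bw$. Then $w=\omega+p+g$, and \eqref{eq:norm} gives $x^+=x-\theta w=x^\circ-\theta g$ and $u^+=u^\circ-\theta g$. Since $h\le1/2$,
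\begin{equation}\label{eq:wg}
\|w\|\le2\|G\|+3\sqrt S,\qquad\|g\|\le2\|G\|+3h\sqrt S.
\end{equation}

\emph{Step 1: the gradient and Hessian terms.} Replacing $(x^\circ,u^\circ)$ by $(x^+,u^+)$ changes the left side of \eqref{eq:hyp} by
\[
-2\theta\ip g{A_1x^\circ+A_2r^++u^\circ}+\theta^2(A_1+1)\|g\|^2\le\theta\big(-2A_1\ip gx+C\|g\|\sqrt S+C\|g\|^2\big),
\]
because $x^\circ-x$, $r^+$ and $u^\circ$ have norm at most $C\sqrt S$. Let $\Phi=W+A_1\ip x{\bar Bx}$. The added term changes in one step by $A_1(-2\theta\ip{\bar Bw}x+\theta^2\ip w{\bar Bw})$. Thus the quantity
\[
\Xi=\big(\Phi^++\|u^+\|^2-\Phi-\Gamma\|e\|^2-J\big)/\theta
\]
satisfies
\[
\Xi\le-\frac\varepsilon{40}S-2A_1\ip Gx+2A_1\ip{(B-\bar B)w}x+C\big(\|g\|\sqrt S+\|g\|^2+h\|w\|^2\big).
\]
Lemma~\ref{lem:G}, \eqref{eq:wg} and Young's inequality give
\begin{align*}
-2A_1\ip Gx&\le-\frac{h_0}2\|x\|^2-\frac{\|G\|^2}{2h_1}+400h_1S,\\
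2A_1\ip{(B-\bar B)w}x&\le\frac{h_0}4\|x\|^2+C\frac{h_2^2}{h_0}\big(\|G\|^2+S\big),\\
C\big(\|g\|\sqrt S+\|g\|^2+h\|w\|^2\big)&\le\frac\varepsilon{200}S+\frac C\varepsilon\|G\|^2+ChS.
\end{align*}
For large $C_0$, \eqref{eq:small} therefore yields
\begin{equation}\label{eq:Xi}
\Xi\le-\frac{h_0}4\|x\|^2-\frac{\|G\|^2}{4h_1}-\frac\varepsilon{60}S.
\end{equation}

\emph{Step 2: the dual variable.} Let $Z=\ip x{M^\dagger r}$. Since $w=r+2My+g$,
\begin{align}
(Z^+-Z)/\theta&=-\|r\|_{M^\dagger}^2-2\ip yr-\ip g{M^\dagger r}+\ip{x^+}{M^\dagger My}\notag\\
&\le-\tfrac12\|r\|^2_{M^\dagger}+C\big(\|x\|^2+\chi\|G\|^2+(1+\chi h^2)S\big).\label{eq:Z}
\end{align}
Here we used $2|\ip g{M^\dagger r}|\le\chi\|g\|^2+\|r\|_{M^\dagger}^2$, $\|y\|\le\|x\|+\sqrt S$, $\|r\|^2\le2S$ and \eqref{eq:wg}.

\emph{Step 3: the combination.} Put $s_0=\min\{h_0,1/(\chi h_1)\}$. Then
\[
s_0\le h_0,\qquad s_0\chi\le1/h_1,\qquad s_0(1+\chi h^2)\le2h_1\le\varepsilon,\qquad s_0^2\chi\le1.
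\]
The last bound gives $s_0|Z|\le E/2$. Define $V=\Phi+\gamma s_0Z+\Gamma\|e\|^2$, where $\gamma\le1/40$ is a small absolute constant. For large $C_0$ we have $25h\le1/80$, and so
\[
(E+\|e\|^2)/40\le V\le C(E+\|e\|^2).
\]
Add $\gamma s_0$ times \eqref{eq:Z} to \eqref{eq:Xi}. For small $\gamma$, the first three bounds on $s_0$ give
\[
V^+-V\le\Gamma\|e^+\|^2-\|u^+\|^2+J-\theta\Big(\frac{h_0}8\|x\|^2+\frac{\gamma s_0}2\|r\|_{M^\dagger}^2+\frac\varepsilon{80}S\Big).
\]
As $S\ge\|e\|^2$ and $\varepsilon\ge s_0$, the bracket is at least $s_0V/C+\varepsilon S/160$. Finally, $\theta s_0/C\ge2\sigma$ for large $C_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:all}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $W=W_0+\varepsilon U_t/5$ and $\Gamma=1/\delta_\theta^*+\theta\varepsilon$. By Lemma~\ref{lem:storage}, the hypotheses of Lemma~\ref{lem:step} hold with $J=0$. The choice of $\varepsilon$ gives $\Gamma\delta\le1$. Taking expectations in \eqref{eq:step} and using \eqref{eq:comp},
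\[
\EE V_{k+1}\le(1-2\sigma)\EE V_k+50\,\vol\,\mu^2\rho^{2k}.
\]
With $R=\max\{1-\sigma,\rho^2\}$, we have $\sum_{j<k}(1-2\sigma)^{k-1-j}R^j\le R^k/\sigma$. Hence $\EE V_k\le(V_0+50\,\vol\,\mu^2/\sigma)R^k$. Since $My_0=0$, we have $V_0\le CR_0$. Also $\mathrm{err}_k=\|x_k\|^2\le40V_k$, and \eqref{eq:rate} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
We have $1/\delta\ge2-\delta=1+49\theta\ge1/\delta^*_\theta+\theta$. So Theorem~\ref{thm:main} applies with $\varepsilon=1$ and gives $\EE\,\mathrm{err}_k\le2C_0R_0(1-\sigma)^k$. Since $c^2\ge\chi\ell v$, we have $1/\sigma=C_0c/(\theta v)$, which has the stated order.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Identify $\RR^3$ with $\mathbb C\times\RR$. Put $K=7/\theta$ and
\begin{equation}\label{eq:example}
f_i(\xi_1,\xi_2)=d_i\Big(\frac\eta2|\xi_1|^2+\psi(\xi_2)\Big),\quad
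\psi(\xi)=\frac K2\xi^2-(K-1)\cos\xi,\quad
\cC(\xi_1,\xi_2)=\big((1+q)\xi_1,\xi_2\big).
\end{equation}
We will choose $\eta>0$ and $q\in\mathbb C$ with $|q|^2<\delta$, both independent of $c$ and $(\mu_k)$. The compressor is then $\delta$-contractive. Since $1\le\psi''\le2K-1$, Assumption~\ref{as:f}(a) holds, and every $f_i$ is minimized at $0$. A coordinate $\xi_1$ or $\xi_2$ that starts at zero for all agents stays zero. Let $\bar\mu=\sup_k\mu_k$.

\emph{Step 1: penalties $c\ge1$.} Start with $\xi_2=0$ at all agents. Project the $\xi_1$ components of the normalized variables onto a unit eigenvector of $M$ with eigenvalue $m$. With $h=\eta/(2c)$, the resulting complex scalars obey
\begin{equation}\label{eq:mode}
x_{k+1}=x_k-\theta\,\frac{hx_k+r_k+2my_k}{1+h},\quad r_{k+1}=r_k+\theta my_k,\quad y_{k+1}=(1+q)x_{k+1}-qy_k+\nu_k.
\end{equation}
The term $\nu_k$ comes from the agents that stay silent, so $|\nu_k|\le2\sqrt{\vol}\,\bar\mu$. We have $r_0=y_0=0$, and $x_0$ is arbitrary. Let $N_h$ be the $3\times3$ matrix of the linear part of \eqref{eq:mode}.

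For $z=1+\theta s$ with $s\ne0$, consider the vector $(x,r,y)=(-m(1+2s)/s^2,\ m/s,\ 1)$. At $h=0$, the first two updates multiply $x$ and $r$ by $z$. Put
\[
e(z)=1-x=m\big(a+(1+1/s)^2\big),\qquad u(z)=zx-1.
\]
The third update shows that $z$ is an eigenvalue of $N_0$ when $q=ze(z)/u(z)$.

Define $z_0$ by $1/s=-\theta/2+\mathrm i\tau$, where $\tau^2=\max\{a-b^2,0\}$. Then $z_0=(\mathrm i\tau+\theta/2)/(\mathrm i\tau-\theta/2)$ has modulus one, and
\[
|e(z_0)|^2=m^2\big((a+b^2-\tau^2)^2+4b^2\tau^2\big)=m^2(4ab^2+t^2)=m(4-\theta)/\Lambda.
\]
Multiplication by $z_0$ preserves $E$. So \eqref{eq:dE} gives
\[
|u(z_0)|^2=|e(z_0)|^2+\theta(4-\theta)m=|e(z_0)|^2/\delta^*_\theta.
\]
Since $\delta>\delta^*_\theta$, continuity provides $z_1$ near $z_0$ with $|z_1|>1$ such that $q=z_1e(z_1)/u(z_1)$ has $|q|^2<\delta$. Fix this $q$. By continuity of eigenvalues, we can fix $\eta>0$ so that $N_h$ has an eigenvalue $z$ with $|z|>1$ for every $h\in[0,\eta/2]$.

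Let $(l_1,l_2,l_3)$ be a left eigenvector of $N_h$ for $z$. We claim that $l_1\ne0$. If $l_1=0$, comparing the coefficients of $x$ gives $l_3(1+q)(1-\theta h/(1+h))=0$, so $l_3=0$. Comparing the coefficients of $y$ then gives $l_2\theta m=0$, which is impossible.

The scalar $\pi_k=l_1x_k+l_2r_k+l_3y_k$ satisfies $\pi_{k+1}=z\pi_k+l_3\nu_k$ and $\pi_0=l_1x_0$. As $(\nu_k)$ is bounded independently of $x_0$, a large $|x_0|$ gives $|\pi_k|\to\infty$. If $(x_k)$ were bounded, the third equation of \eqref{eq:mode} and $|q|<1$ would bound $(y_k)$, and the first would then bound $(r_k)$. Hence $(x_k)$ is unbounded.

\emph{Step 2: penalties $c<1$.} Start all agents at the same point $(0,\xi^0)$. Their iterates $\xi^k$ and estimates $\hat\xi^k$ remain equal across agents, the dual variables remain zero, and
\[
\xi^{k+1}=\xi^k-\frac{\theta\psi'(\xi^k)}{2c+\psi''(\hat\xi^k)}.
\]
The function $\theta\psi'(\xi)/\xi-2(2c+\psi''(\xi))$ equals $5-4c>0$ at positive odd multiples of $\pi$. It equals $9-4c-4K<0$ at positive even multiples. So it has a zero $\bar\xi>\bar\mu$.

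Since $\hat\xi^0=0$, the first step is the continuous map $\xi^0\mapsto\xi^0-\theta\psi'(\xi^0)/(2c+2K-1)$. This map vanishes at $0$ and tends to $+\infty$, because $\theta K=7<2K-1$. Choose $\xi^0$ so that $\xi^1=\bar\xi$. The trigger fires and $\hat\xi^1=\bar\xi$, so $\xi^2=-\bar\xi$. As $\psi'$ is odd and $\psi''$ is even, the trigger keeps firing and the iterates alternate between $\bar\xi$ and $-\bar\xi$.
\end{proof}

\textbf{Sharpness of the rate.} We verify the claim made after Theorem~\ref{thm:main}. Take $d=1$, exact Hessians, $\cC$ equal to the identity and $\mu_k=0$. For $f_i(\xi)=vd_i\xi^2/2$ and a common initial point, each step multiplies the iterates by $1-\theta v/(2c+v)\ge1-\theta v/(2c)$.

Next let $f_i(\xi)=\ell d_i(\xi-\xi_i^*)^2/2$ and $h=\ell/(2c)$, and project onto an eigenvector of $M$ with eigenvalue $1/\chi$. The centers $\xi_i^*$ and the initial point can be chosen to give any pair $(x_1,r_1)$. From $k=1$ on, this pair evolves linearly with eigenvalues $1+\theta s$, where
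\[
(1+h)s^2+(h+2/\chi)s+1/\chi=0.
\]
Whether the roots are real or complex, one of them has $\operatorname{Re}s\ge-2/(\chi h+2)$. Its eigenvalue has modulus at least $1-4\theta c/(\chi\ell)$. Thus both terms of $\sigma$ are necessary up to absolute constants.

\section{Proof of Theorem~\ref{thm:unbiased}}
\begin{proof}
Here $\theta=1$ and $b=1/2$. Put
\[
\beta=\frac3{4-3m}\in(6/5,3],\qquad W_{\mathrm u}=\beta(U-\|r\|^2)+(\beta-1)E.
\]
Using $\|r\|^2\le m\|r\|^2_{M^\dagger}$,
\[
(4-3m)W_{\mathrm u}\ge(2+3m)\|x\|^2-6\sqrt m\,\|x\|\|r\|_{M^\dagger}+2\|r\|_{M^\dagger}^2\ge E/8.
\]
The last step holds because $(15/8+3m)(15/8)\ge9m$ for $m\le1$. As $4-3m<5/2$, we get $W_{\mathrm u}\ge E/20$.

Lemma~\ref{lem:id}, the identity $\|u^\circ\|^2-\|e\|^2=2\ip e{\omega+p}+\|\omega+p\|^2$ and $4\beta-3=3\beta m$ give
\[
\cD W_{\mathrm u}+\|u^\circ\|^2-\|e\|^2=\beta\ip e{4\omega+2p}-3\beta\big(m\|y\|_M^2-\|p\|^2\big).
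\]
Now $4\omega+2p=4r+6Mx+6Me$ and $1+6\beta m=1/\delta^*_{\mathrm u}$. Therefore
\begin{equation}\label{eq:ugain}
\cD W_{\mathrm u}+\|u^\circ\|^2\le\|e\|^2/\delta^*_{\mathrm u}+J,\qquad J=\beta\ip e{4r+6Mx},
\end{equation}
with equality on the eigenspace of $M$ for the eigenvalue $m$.

\emph{(i)} By \eqref{eq:ugain} and Lemma~\ref{lem:storage}, Lemma~\ref{lem:step} applies with $W=W_{\mathrm u}+\varepsilon U_t/5$ and $\Gamma=1/\delta^*_{\mathrm u}+\varepsilon$. Again $\Gamma\delta\le1$. For $k\ge1$, the vectors $x_k,r_k$ and the trigger decisions are determined before the compression that produces $y_k$. Given that history, block $i$ of $e_k$ has mean zero if agent $i$ transmits, and norm at most $\sqrt{d_i}\mu_{k-1}$ otherwise. Since $\|4r+6Mx\|\le C\sqrt S$,
\[
\EE J_k\le C\sqrt{\vol}\,\mu_{k-1}\sqrt{\EE S_k}\le\frac\varepsilon{160}\EE S_k+\frac C\varepsilon\vol\,\mu_{k-1}^2.
\]
Then \eqref{eq:step} and \eqref{eq:comp} give $\EE V_{k+1}\le(1-2\sigma)\EE V_k+O(\rho^{2k})$ for $k\ge1$. We conclude as in Theorem~\ref{thm:main}.

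\emph{(ii)} Use \eqref{eq:example}, with $q$ replaced at each iteration by $\sqrt\delta$ times a fresh uniform random sign common to all agents. This compressor is unbiased and $\delta$-contractive. For $c<1$, Step 2 of Appendix~\ref{app:lower} applies unchanged.

For $c\ge1$, use the scalar system \eqref{eq:mode} with $\nu_k=0$, $h=\eta/(2c)$ and real $x_0\ne0$. For $k\ge1$ the errors $e_k=\pm\sqrt\delta\,u_k$ are centered and pairwise orthogonal. Let $T_l(h)$ be the value of $u_l$ produced by the first two equations of \eqref{eq:mode}, with $y_k=x_k+e_k$, from the impulse $x_0=r_0=0$, $e_0=1$, $e_1=e_2=\dots=0$. By linearity,
\[
u_k=\bar u_k+\sum_{j=1}^{k-1}T_{k-j}(h)e_j,
\]
where $\bar u_k$ is deterministic and $\bar u_1=x_0/(1+h)\ne0$. Hence
\begin{equation}\label{eq:renewal}
\EE u_k^2=\bar u_k^2+\delta\sum_{j=1}^{k-1}T_{k-j}(h)^2\,\EE u_j^2.
\end{equation}

At $h=0$ the impulse response tends to zero, since both eigenvalues of the $(x,r)$ system have modulus $\sqrt{1-m}$. Along this response $J=0$ and \eqref{eq:ugain} is an equality. Summing it over time gives $\sum_{l\ge1}T_l(0)^2=1/\delta^*_{\mathrm u}>1/\delta$. Each $T_l$ is continuous in $h$. By truncating the sum, we can therefore fix $R>1$ and $\eta>0$ such that
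\[
\delta\sum_{l\ge1}R^{-l}T_l(h)^2\ge1\qquad\text{for all }h\in[0,\eta/2].
\]
By \eqref{eq:renewal}, the sum $X=\sum_{k\ge1}R^{-k}\EE u_k^2$ satisfies $X\ge\bar u_1^2/R+X$. So $X=\infty$, and $\EE u_k^2$ is unbounded.

Finally, $u_{k+1}=x_{k+1}-x_k-e_k$ gives $\|u_{k+1}\|_{L^2}\le\|x_{k+1}-x_k\|_{L^2}+\sqrt\delta\,\|u_k\|_{L^2}$ for $k\ge1$. Since $\delta<1$, the sequence $\EE x_k^2$ must be unbounded as well.
\end{proof}

\end{document}
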